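\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\cI{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\bi{\mathbf{i}}
\def\Var{\operatorname{Var}}
\def\Tr{\operatorname{Tr}}
\def\diag{\operatorname{diag}}
\def\sgn{\operatorname{sgn}}
\def\KL{\operatorname{KL}}
\def\con{\mathrm{conn}}

\title{\bf Convex Permutation Invariant Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permutation invariant Gaussian model of a $D\times D$ matrix splits into independent channels labelled by irreducible representations of $S_D$. We prove that a decoupling of this kind holds at large $D$ for every convex permutation invariant action, whatever its degree and however its couplings depend on $D$. Any $k\times k$ corner of the matrix is approximated by a sum of independent variables attached to the whole matrix, to single indices and to pairs of indices. The relative mean square error per entry is $O(k\log^3D/D)$, which is optimal up to the logarithm. It follows that the convex models at $D=\infty$ are classified by three log-concave distributions, in dimensions $2$, $3$ and $2$. The $348$ cubic and quartic connected correlators of a convex model reduce to $39$ numbers at large $D$. For convex models we also obtain a free convolution law for the eigenvalues of the symmetric part, and extend the decoupling to tensors of any fixed rank. The main tool is an averaged form of Talagrand's transport inequality, which holds for all log-concave measures with a logarithmic loss and a small additive error.
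\end{abstract}

\tableofcontents

\section{Introduction}

In distributional semantics a verb or an adjective can be represented by a $D\times D$ matrix whose rows and columns are labelled by context words. These labels have no preferred order. Kartsaklis, Ramgoolam and Sadrzadeh \cite{LMT} therefore proposed to describe such data by matrix integrals
\begin{equation}\label{model}
\mathcal Z=\int dM\,e^{-\cS(M)},\qquad \cS(M_{\sigma(i)\sigma(j)})=\cS(M_{ij})\quad\text{for }\sigma\in S_D .
\end{equation}
Ramgoolam \cite{PIGMM} solved the general Gaussian case. The matrix variables transform as
\begin{equation}\label{irreps}
V_D\otimes V_D=2V_0\oplus3V_H\oplus V_2\oplus V_3 ,
\end{equation}
and the 13-parameter action is a sum of one term for each of the four irreducible representations, or channels. The channels are independent, and Wick's theorem gives all correlators. This solution has become a benchmark for matrix data in linguistics, finance and machine learning \cite{GTMDS,BRS,Review}. Large $D$ factorisation at its simplest point was proved in \cite{BPR}.

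A problem raised in \cite{PIGMM} is to extend the representation theoretic description to interacting actions. Cubic and quartic terms already bring $52+296=348$ further couplings. Schur's lemma still makes the channels uncorrelated, but they are no longer independent, and there is no reduction to eigenvalues. Symmetry alone gives little even at $D=\infty$. The Aldous--Hoover theorem \cite{Aldous,Hoover} writes $M_{ij}$ as a function of independent variables attached to $\emptyset,\{i\},\{j\},\{i,j\}$, but this function is arbitrary.

In this paper we treat all \emph{convex} actions. For quadratic actions, convexity is the positivity condition on the coupling matrices in \cite{PIGMM}. We assume no bound on the couplings, no scaling with $D$ and no smoothness. We show that convexity forces the Aldous--Hoover function to be a sum:
\begin{equation}\label{additive}
M_{ij}=z_1+a_i+b_j+w_{ij}\quad(i\ne j),\qquad M_{ii}=z_2+c_i .
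\end{equation}
At $D=\infty$ the vectors $(z_1,z_2)$, $(a_i,b_i,c_i)$ and $(w_{ij},w_{ji})$ are mutually independent and log-concave (Theorem \ref{thm:class}). At finite $D$, the vectors with indices at most $k$ can be replaced by independent ones with relative mean square error
\begin{equation}
C\,\frac{k\log^3D}{D},
\end{equation}
where $C$ is a universal constant. The factor $k/D$ cannot be improved (Theorem \ref{thm:main}).

The 13 Gaussian parameters are thus replaced by three probability distributions, on $\mR^2$, $\mR^3$ and $\mR^2$. Their cumulants give all connected correlators of a convex model, up to an error of order $D^{-1/2}\log^{3/2}D$ in units of the standard deviations of the entries (Theorem \ref{thm:wick}). At cubic and quartic order this yields $309$ linear relations which do not depend on the action. They can fail for non-convex quartic actions.

The closest earlier results concern special classes of measures. For Gaussian arrays, (\ref{additive}) is the classical variance component model for dyadic data \cite{LiLoken}. Diaconis and Freedman \cite{DF} proved sharp approximate independence for the coordinates of spheres and simplices. Approximate independence for Gibbs measures on vectors was obtained in \cite{Lacker,LMY}, under assumptions on the size of the interaction. For Wishart matrices with $N$ degrees of freedom, a $k\times k$ corner is close to a Gaussian matrix when $k^3\ll N$ \cite{BDER,JL}, and \cite{BG} extends this, up to logarithms, to Gram matrices with independent log-concave factors. Summed over the corner, our error is $k^3\log^3D/D$. The Wishart scale therefore governs all convex models, with the Gaussian matrix replaced by (\ref{additive}).

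The proof rests on an inequality which involves no symmetry. Talagrand's transport inequality \cite{Tal} fails for general log-concave measures. We show that it holds on average over conditional distributions, up to a factor $\log^2 n$ and an additive error $O(n^{-4})$ in dimension $n$ (Theorem \ref{thm:transport}). The main result we import is a bound of Klartag and Lehec \cite{KL} for Eldan's stochastic localisation \cite{Eldan}.

Section \ref{sec:models} defines the models and states the decoupling theorems. Section \ref{sec:transport} proves the transport inequality, and Section \ref{sec:decouple} combines it with representation theory to prove those theorems. Sections \ref{sec:graphs}, \ref{sec:spectrum} and \ref{sec:tensors} deal with graph basis invariants, eigenvalues and tensors. The quoted results (A1)--(A5) are stated in Appendix \ref{app}. The letters $C,c$ denote positive constants which may change from line to line. They are universal unless a dependence is indicated.

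\section{General convex permutation invariant matrix models}\label{sec:models}

\subsection{Definition of the convex models}

A probability measure is \emph{log-concave} if it has a density $e^{-\cS}$ with respect to Lebesgue measure on an affine subspace, where $\cS$ is convex and may take the value $+\infty$. A \emph{convex model} is a log-concave probability measure on real $D\times D$ matrices which is invariant under $M_{ij}\to M_{\sigma(i)\sigma(j)}$. We take $D\ge4$ throughout. Expectation values are written $\langle\,\cdot\,\rangle$, and conditional ones $\mE[\,\cdot\mid\cdot\,]$.

The class is large. The action $\Tr MM^T+(\Tr MM^T)^2$ has Hessian at least $2+4\Tr MM^T$, so for each $D$ it stays convex under all sufficiently small perturbations of degree at most four. Convex models therefore fill an open region in the space of quartic actions. Another example is the uniform measure on any permutation invariant compact convex set, such as the correlation matrices or the doubly stochastic matrices.

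\subsection{Decomposition of the matrix variables}

Every matrix has a unique expression (\ref{additive}) in which
\begin{equation}
\sum_ia_i=\sum_ib_i=\sum_ic_i=0,\qquad \sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}=0\quad\text{for all } i .
\end{equation}
Indeed $z_1$ and $z_2$ must be the averages of the off-diagonal and diagonal entries. With $R_i=\sum_{j\ne i}(M_{ij}-z_1)$ and $R_i'=\sum_{j\ne i}(M_{ji}-z_1)$, the constraints then give
\begin{equation}\label{ab}
a_i=\frac{(D-1)R_i+R_i'}{D(D-2)},\qquad b_i=\frac{R_i+(D-1)R_i'}{D(D-2)} ,
\end{equation}
and these determine $c$ and $w$. This is the decomposition (\ref{irreps}). The pair $z=(z_1,z_2)$ spans $2V_0$, and the triples $v_i=(a_i,b_i,c_i)$ span $3V_H$. The symmetric and antisymmetric parts of $w$ span $V_2$ and $V_3$. The dimensions are
\begin{equation}\label{dims}
\dim V_H=D-1,\qquad \dim V_2=\frac{D(D-3)}2,\qquad\dim V_3=\frac{(D-1)(D-2)}2 .
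\end{equation}

We call the vectors $z$, $v_i$ and $(w_{ij},w_{ji})$ for $i<j$ the \emph{blocks} of $M$. Invariance and the constraints give $\langle v_i\rangle=0$ and $\langle w_{ij}\rangle=0$.

\subsection{Statement of the decoupling theorems}

Different channels may have very different variances, so we measure errors in relative terms. A random vector $\xi'$ is a \emph{$\delta$-copy} of $\xi$ if it is defined on the same probability space, has the same distribution, and satisfies
\begin{equation}
\langle(\ell\cdot\xi-\ell\cdot\xi')^2\rangle\le\delta\,\Var(\ell\cdot\xi)\qquad\text{for every vector }\ell .
\end{equation}
We always allow the probability space to be enlarged.

\begin{theorem}\label{thm:main}
There are universal constants $C,c,k_0>0$ with the following properties.
\begin{itemize}
\item[(a)] In every convex model there are independent $z',v',w'$, distributed as $z$, $v=(v_i)_{i\le D}$ and $w=(w_{ij})_{i\neq j}$, whose blocks are $\delta$-copies of the blocks of $M$ with $\delta=C\log^3D/D$.
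\item[(b)] In every convex model, and for every $1\le k\le D$, the blocks with indices at most $k$, together with $z$, have mutually independent $\delta$-copies with $\delta=Ck\log^3D/D$.
\item[(c)] For every $D$ there is a convex model in which the conclusion of (b) is false with $\delta=ck/D$, for all $k_0\le k\le D$.
\end{itemize}
\end{theorem}

Part (a) says that the whole matrix is close to one whose action has the form $\cS_0(z)+\cS_H(v)+\cS_{23}(w)$. Part (b) says that in a corner the action also splits over indices and pairs.

Let $M'$ be the $k\times k$ matrix built by (\ref{additive}) from the copies in (b). By (\ref{ab}), each of $z_1,a_i,b_j,w_{ij}$ is a linear combination of off-diagonal entries whose coefficients have bounded absolute sum. Its variance is therefore at most $C\Var M_{12}$. In the same way $z_2$ and $c_i$ have variance at most $C\Var M_{11}$. Hence
\begin{equation}\label{entry}
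\langle(M_{ij}-M'_{ij})^2\rangle\le C\,\frac{k\log^3D}{D}\,\Var M_{ij}\qquad(i,j\le k).
\end{equation}
Suppose, for example, that each entry is observed with independent Gaussian noise of variance $\eta^2\Var M_{ij}$. By joint convexity of relative entropy, the noisy corners of $M$ and $M'$ have relative entropy at most $Ck^3\log^3D/(\eta^2D)$.

\begin{theorem}\label{thm:class}
Let $M=(M_{ij})_{i,j\ge1}$ be an infinite random matrix. All its finite corners are permutation invariant and log-concave if and only if $M$ is distributed as (\ref{additive}), with mutually independent blocks
\begin{equation}
z\sim\nu_0,\qquad v_i\sim\nu_H,\qquad (w_{ij},w_{ji})\sim\nu_{23} .
\end{equation}
Here $\nu_0,\nu_H,\nu_{23}$ are log-concave measures on $\mR^2,\mR^3,\mR^2$, the last two have mean zero, and $\nu_{23}$ is invariant under exchange of the coordinates. The three measures are determined by the distribution of $M$.
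\end{theorem}

Since log-concavity passes to weak limits, these are exactly the possible $D\to\infty$ limits in distribution of convex models. When the three measures are Gaussian they have $5+6+2=13$ parameters.

\section{A transport inequality for log-concave measures}\label{sec:transport}

\subsection{The cost of independence}

Let $Y$ be a random vector with finite variance and $U$ a random variable with values in a Polish space. Define
\begin{equation}
\cW(Y\mid U)=\min\big\{\langle|Y-Y'|^2\rangle:\ Y'\text{ is distributed as }Y\text{ and independent of }U\big\}.
\end{equation}
This is the average over $U$ of the squared Wasserstein distance $W_2^2$ between the conditional and unconditional distributions of $Y$. The minimum is attained by choosing optimal couplings measurably. We use four properties.
\begin{itemize}
\item[(W1)] If $U'$ is a function of $U$, then $\cW(Y\mid U')\le\cW(Y\mid U)$.
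\item[(W2)] If $Y_1,\dots,Y_m$ are disjoint groups of coordinates of $Y$, then $\sum_s\cW(Y_s\mid U)\le\cW(Y\mid U)$.
\item[(W3)] If $L$ is linear, then $\cW(LY\mid U)\le\|L\|^2\,\cW(Y\mid U)$, where $\|L\|$ is the operator norm.
\item[(W4)] Given $Y_1,\dots,Y_m$, there are mutually independent $Y_s'$, distributed as $Y_s$, with $\langle|Y_s-Y'_s|^2\rangle=\cW(Y_s\mid Y_1,\dots,Y_{s-1})$.
\end{itemize}
The first three follow from the definition. The fourth is the sequential coupling used by Marton and Talagrand \cite{Marton,Tal}. Realise an optimal $Y'_s$ as a function of $Y_1,\dots,Y_s$ and a new independent uniform variable $\omega_s$. It is then independent of $(Y_r,\omega_r)_{r<s}$, and hence of $(Y'_r)_{r<s}$.

We write $\cI(X;U)$ for mutual information and $h$ for differential entropy.

\begin{theorem}\label{thm:transport}
Let $n\ge2$, and let $X$ be a log-concave random vector of dimension at most $n$ whose covariance matrix has norm at most $K$. For every $U$,
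\begin{equation}\label{transport}
\cW(X\mid U)\le CK\big(\log^2n\;\cI(X;U)+n^{-4}\big).
\end{equation}
\end{theorem}

We will observe $X$ through Gaussian noise and resample it from the conditional distribution. One such step removes a fixed fraction of the information about $U$ and moves $X$ by a controlled amount. The ingredients have precedents. The resampling is the proximal sampler of \cite{LST}. Eldan and Lehec \cite{EL} used localisation to compare log-concave and Gaussian vectors, and entropy and information along the process were studied in \cite{CE,EAM}. Adding up distances along a path of decreasing entropy is the idea of Otto and Villani \cite{OV}.

A vector is \emph{isotropic} if it has mean zero and identity covariance. Write $X=\langle X\rangle+LX_0$, where $X_0$ is an isotropic affine function of $X$ and $\|L\|^2\le K$. Append independent standard Gaussians to $X_0$ until its dimension is $n$. The mutual information is unchanged, so by (W3) we may assume that $X$ is isotropic in $\mR^n$. An independent copy gives $\cW(X\mid U)\le2n$. We may therefore assume that $n$ exceeds any fixed constant, and that $\cI:=\cI(X;U)\le n$. Put $\epsilon=n^{-20}$.

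\subsection{Loss of information in a noisy observation}

Let $B_t$ be a Brownian motion independent of $(X,U)$, and let $\cF_t$ be the filtration generated by $tX+B_t$. Let $m_t$ and $\Gamma_t$ be the mean and covariance of $X$ given $\cF_t$, and put
\begin{equation}
\tau=\inf\{t:\|\Gamma_t\|\ge2\},\qquad t_*=\frac1{C_0\log^2n},
\end{equation}
with $C_0$ as in (A3). For large $n$ we have $t_*\le\frac12$ and $\mP(\tau\le t_*)\le n^{-50}$. We claim that $\iota(t)=\cI(\cF_t;U)$ satisfies
\begin{equation}\label{contract}
\iota(t_*)\le(1-e^{-4})\,\cI+\epsilon .
\end{equation}

For $t\le t_*$ define
\begin{equation}
Z_t=(X-m_{t_*})+(m_{t_*\wedge\tau}-m_{t\wedge\tau}).
\end{equation}
By (A2) and (A3), $\mE[e^{\theta\cdot(X-m_{t_*})}\mid\cF_{t_*}]\le e^{|\theta|^2/2t_*}$ for every vector $\theta$. The martingale $\theta\cdot m_{s\wedge\tau}$ has quadratic variation growing at rate at most $4|\theta|^2$. Conditioning first on $\cF_{t_*}$ and then on $\cF_t$, we get
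\begin{equation}\label{subg}
\mE[e^{\theta\cdot Z_t}\mid\cF_t]\le\exp\Big(\frac{|\theta|^2}{2}\Big(\frac1{t_*}+4t_*\Big)\Big)\le e^{|\theta|^2/t_*}.
\end{equation}
The difference between $Z_t$ and $X-m_t$ vanishes if $\tau>t_*$. It is a signed sum of four conditional expectations of $X$, each with $L^4$ norm at most $C\sqrt n$ by (A1). The Cauchy--Schwarz inequality gives
\begin{equation}\label{Zerr}
\langle|X-m_t-Z_t|^2\rangle\le Cn\cdot n^{-25}\le\epsilon .
\end{equation}

For probability measures $\mu,\nu$, the variational formula for relative entropy gives
\[
\int\theta\cdot x\,d\nu\le\KL(\nu\|\mu)+\log\int e^{\theta\cdot x}d\mu .
\]
Take $\mu$ and $\nu$ to be the distributions of $Z_t$ given $\cF_t$ and given $(\cF_t,U)$. Use (\ref{subg}), optimise over $\theta$ and average. The result is
\begin{equation}\label{DV}
\big\langle|\mE[Z_t\mid\cF_t,U]|^2\big\rangle\le\frac4{t_*}\,\cI(Z_t;U\mid\cF_t)\le\frac4{t_*}\big(\cI-\iota(t)\big).
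\end{equation}
The last step uses the chain rule and the fact that $Z_t$ and $\cF_t$ are determined by $(X,B)$.

The chain rule also gives $\iota(t)=\cI(X;\cF_t)-\cI(X;\cF_t\mid U)$. Apply Duncan's formula (A4) to both terms. Together with (\ref{Zerr}) and (\ref{DV}), it shows that for almost every $t\le t_*$
\begin{equation}
\iota'(t)=\frac12\big\langle|\mE[X-m_t\mid\cF_t,U]|^2\big\rangle\le\frac4{t_*}\big(\cI-\iota(t)\big)+\epsilon .
\end{equation}
Since $\iota(0)=0$, integration gives $\cI-\iota(t_*)\ge e^{-4}\cI-\epsilon t_*$. This proves (\ref{contract}).

\subsection{Resampling and iteration}

Conditionally on $(\cF_{t_*},U)$, couple $X$ optimally to a vector $X_1$ drawn from the distribution of $X$ given $\cF_{t_*}$ alone. Then $X_1$ is distributed as $X$, and it is independent of $U$ given $\cF_{t_*}$. By data processing and (\ref{contract}),
\begin{equation}
\cI(X_1;U)\le\rho\,\cI+\epsilon,\qquad\rho=1-e^{-4}.
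\end{equation}
The transport inequality in (A2) applies to the distribution of $X$ given $\cF_{t_*}$, so
\begin{equation}
\langle|X-X_1|^2\rangle\le\frac2{t_*}\,\cI(X;U\mid\cF_{t_*})\le\frac{2\,\cI}{t_*}.
\end{equation}
Repeat the construction with the pair $(X_1,U)$, and so on. We obtain vectors $X_j$, all distributed as $X$, with
\begin{equation}
\cI(X_j;U)\le\rho^j\cI+e^4\epsilon,\qquad\langle|X_j-X_{j+1}|^2\rangle\le\frac2{t_*}\,\cI(X_j;U).
\end{equation}
Choose $J\le C\log n$ with $\rho^Jn\le\epsilon$. The triangle inequality gives
\begin{equation}\label{sumsteps}
\langle|X-X_J|^2\rangle^{1/2}\le C\sqrt{\cI/t_*}+CJ\sqrt{\epsilon/t_*}.
\end{equation}

Finally $\cI(X_J;U)\le C\epsilon$. Pinsker's inequality and a maximal coupling, conditionally on $U$, give a vector $X'$ which is distributed as $X$, is independent of $U$, and satisfies $\mP(X'\ne X_J)\le C\sqrt\epsilon$. By Cauchy--Schwarz,
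\begin{equation}
\langle|X_J-X'|^2\rangle\le Cn\,\epsilon^{1/4}=Cn^{-4}.
\end{equation}
Together with (\ref{sumsteps}), this proves Theorem \ref{thm:transport}. \qed

\subsection{Conditioning on linear functions}

When $U$ is linear in $X$, the cost is controlled by the number of components of $U$.

\begin{proposition}\label{prop:linear}
Let $X$ be as in Theorem \ref{thm:transport}, and let $U$ consist of $m$ linear functions of $X$. Then $\cW(X\mid U)\le CKm\log^3n$.
\end{proposition}

\begin{proof}
By (W3) we may take $X$ isotropic. Discard redundant functions and rotate, so that $X=(U,V)$ with $U$ the first $m$ coordinates. The claim is trivial if $U$ or $V$ is empty. Otherwise we may let $n\ge2$ be the dimension of $X$. We first show that
\begin{equation}\label{infolin}
\cI(U;V)\le m\log(Cn).
\end{equation}

Let $f=e^{-S}$ be the density of $X$. Consider the convex set of points $y=\langle\phi(X)X\rangle$, where $0\le\phi\le2$ and $\langle\phi(X)\rangle=1$. For a unit vector $\theta$, the choice
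\[
\phi(x)=1+\tfrac12\big(\sgn(\theta\cdot x)-\langle\sgn(\theta\cdot X)\rangle\big)
\]
gives $\theta\cdot y=\frac12\langle|\theta\cdot X|\rangle$, which is bounded below by (A1). So the set contains a ball $|y|\le c$. For each of its points, Jensen's inequality and (A1) give
\[
S(y)-\inf S\le\langle\phi(X)(S(X)-\inf S)\rangle\le2n .
\]
With $s=1/n$, log-concavity now implies
\begin{equation}\label{shift}
f((1-s)x+sy)\ge f(x)^{1-s}f(y)^s\ge e^{-2}f(x)\qquad(|y|\le c).
\end{equation}

Write $x=(x_1,x')$. Put $g(x')=\int f(x_1,x')\,dx_1$ and $\bar f(x')=\sup_{x_1}f(x_1,x')$. Letting $y$ run along the first axis in (\ref{shift}) gives $g((1-s)x')\ge2cse^{-2}\bar f(x')$. The left side has integral $(1-s)^{-(n-1)}\le e$, so $\int\bar f\le Cn$. By Jensen's inequality,
\begin{equation}
h(X_1\mid X_2,\dots,X_n)\ge-\int g\log(\bar f/g)\ge-\log\int\bar f\ge-\log(Cn).
\end{equation}
The same holds for every coordinate. Conditioning lowers entropy, so the chain rule gives $h(U\mid V)\ge-m\log(Cn)$. Also $h(U)\le\frac m2\log(2\pi e)$. This proves (\ref{infolin}).

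Theorem \ref{thm:transport} now gives a vector $V'$, distributed as $V$ and independent of $U$, with $\langle|V-V'|^2\rangle\le Cm\log^3n$. Using new randomness, draw $U'$ from the conditional distribution of $U$ given that $V$ takes the value $V'$. Then $(U',V')$ is distributed as $X$ and independent of $U$, and $\langle|U-U'|^2\rangle\le4m$.
\end{proof}

\section{Decoupling of the representation theoretic variables}\label{sec:decouple}

Symmetry enters twice. It shares the cost in Proposition \ref{prop:linear} equally among many blocks, and it bounds the covariance of the standardised variables.

\subsection{Sharing the cost among blocks}

Sharing a bounded amount of information among symmetric variables is familiar from entropy proofs of de Finetti's theorem \cite{GK}. We need a version for arrays, and state it for any rank.

\begin{proposition}\label{prop:array}
Let $X=(X_\bi)$ be a jointly log-concave family of vectors of dimension at most $d$, indexed by the tuples $\bi$ of at most $p$ distinct elements of $\{1,\dots,D\}$, including the empty tuple. Suppose that its distribution is invariant under $X_\bi\to X_{\sigma(\bi)}$, and that its covariance has norm at most $K$. For a set $A$ with $|A|\le p$, let $X_A$ collect the $X_\bi$ for which $\bi$ is an ordering of $A$.

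Then for $1\le k\le D$ there are independent vectors $X_A'$, $A\subset\{1,\dots,k\}$, distributed as the $X_A$, with
\begin{equation}
\langle|X_A-X'_A|^2\rangle\le C_{p,d}\,K\,\frac{k\log^3D}{D}.
\end{equation}
\end{proposition}

\begin{proof}
If $k>D/2$, take copies independent of $X$. Suppose that $k\le D/2$. List the subsets of $\{1,\dots,k\}$ in order of increasing size and apply (W4). The empty set comes first and costs nothing.

Fix $A$ with $|A|=q\ge1$, and let $R=\{1,\dots,k\}\setminus A$. Let $U$ collect all $X_B$ with $B\subset\{1,\dots,D\}$ such that
\begin{equation}
|B|<q,\qquad\text{or}\qquad|B|=q\ \text{ and }\ B\cap R\ne\emptyset .
\end{equation}
Then $U$ has at most $C_{p,d}\,kD^{q-1}$ components. It includes every predecessor of $X_A$, so by (W1) it suffices to bound $\cW(X_A\mid U)$.

A permutation which fixes $R$ pointwise only reorders the components of $U$. Such permutations take $A$ to any $q$-element set $A'$ disjoint from $R$. Hence all these sets have the same value of $\cW(X_{A'}\mid U)$. By (W2) and Proposition \ref{prop:linear},
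\begin{equation}
\binom{D-k+q}{q}\,\cW(X_A\mid U)\le\cW(X\mid U)\le C_{p,d}\,K\,kD^{q-1}\log^3D .
\end{equation}
The binomial coefficient is at least $(D/2)^q/q!$.
\end{proof}

\subsection{Covariance of the standardised variables}\label{sec:cov}

To \emph{standardise} a vector $\xi$ with covariance $\Sigma$ means to replace it by $\Sigma^{-1/2}(\xi-\langle\xi\rangle)$, where the inverse is taken on the range of $\Sigma$. A copy of the standardised vector at mean square distance $\delta$ gives a $\delta$-copy of $\xi$.

Let $X_\emptyset$, $X_{(i)}$ and $X_{(i,j)}$ be the standardised versions of $z$, $v_i$ and $(w_{ij},w_{ji})$. The family $X$ is an equivariant affine function of $M$, so it is invariant and log-concave.

Each of the three components of $X_{(i)}$, viewed as a function of $i$, is a random element of $V_H$. Its covariance commutes with $S_D$ and has trace at most $D$. It therefore has norm at most $D/(D-1)\le4/3$.

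Each of the two components of $X_{(i,j)}$ is a linear combination of $w_{ij}$ and $w_{ji}$, and so defines a random element of $V_2\oplus V_3$. Its covariance commutes with $S_D$ and has trace at most $D(D-1)$. By (\ref{dims}), every non-zero eigenvalue has multiplicity at least $D(D-3)/2$. The norm is therefore at most $6$.

The covariance of a concatenation of vectors has norm at most the sum of the separate norms. Hence we may take $K=1+4+12=17$ for every convex model.

\subsection{Combining the channels}

Theorem \ref{thm:main}(b) is Proposition \ref{prop:array} with $p=2$, $d=3$ and $K=17$.

For part (a), put $Y_0=X_\emptyset$, $Y_1=(X_{(i)})_i$ and $Y_2=(X_{(i,j)})_{i\ne j}$. By (W2) and Proposition \ref{prop:linear},
\begin{equation}
\cW(Y_1\mid Y_0)\le C\log^3D,\qquad\cW(Y_2\mid Y_0,Y_1)\le CD\log^3D .
\end{equation}
Let $Y_0',Y_1',Y_2'$ be the independent vectors given by (W4). Apply one uniformly random permutation to all six vectors. This preserves the distributions of $(Y_0,Y_1,Y_2)$ and of $(Y'_0,Y'_1,Y'_2)$. It also divides the two costs equally among $D$ and $\binom D2$ blocks respectively, which proves (a).

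\subsection{The Wishart model and optimality of the rate}

For part (c) we use the triangle statistic of \cite{BDER}. Let $M=GG^T$, where $G$ is a $D\times N$ matrix of independent standard Gaussians and $N=D+1$. This is the convex model with action $\frac12\Tr M$ on the cone of symmetric positive semi-definite matrices.

The entries $M_{ij}$ with $i<j$ are uncorrelated, with mean zero and variance $N$. The array $w$ is their orthogonal projection on $V_2$, which has codimension $D$. Thus
\begin{equation}\label{wisherr}
\Var w_{ij}\le N,\qquad\langle(M_{ij}-w_{ij})^2\rangle=\frac{2N}{D-1}.
\end{equation}

Suppose that independent $\delta$-copies exist for some $k\ge3$. Let $P$ and $Q$ be the $k\times k$ matrices with zero diagonal and off-diagonal entries $M_{ij}/\sqrt N$ and $w'_{ij}/\sqrt N$. Both are symmetric. Wick's theorem for $G$ gives
\[
\langle M_{12}M_{23}M_{31}\rangle=\langle M_{12}M_{23}M_{34}M_{41}\rangle=N .
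\]
The entries of $Q$ above the diagonal are independent and centred, and the entries of both matrices have bounded fourth moments by (A1). Therefore
\begin{equation}
\langle\Tr P^3\rangle=\frac{k(k-1)(k-2)}{\sqrt N},\qquad\langle\Tr Q^3\rangle=0,\qquad\langle\Tr P^4\rangle+\langle\Tr Q^4\rangle\le Ck^3 .
\end{equation}
Now $\Tr P^3-\Tr Q^3=\Tr[(P-Q)(P^2+PQ+Q^2)]$. By Cauchy--Schwarz and (\ref{wisherr}),
\begin{equation}
\frac{k^6}{D}\le Ck^3\,\langle\Tr(P-Q)^2\rangle\le Ck^5\Big(\delta+\frac1D\Big).
\end{equation}
For suitable $c$ and $k_0$ this forces $\delta>ck/D$ whenever $k\ge k_0$. The proof of Theorem \ref{thm:main} is complete. \qed

\subsection{The models at infinite $D$}\label{sec:infinite}

We now prove Theorem \ref{thm:class}. Suppose that all corners of $M$ are invariant and log-concave, and decompose the corner of size $D$. By (\ref{ab}), its blocks have second moments bounded uniformly in $D$. Along a subsequence, the distributions of $z$, $v_1$ and $(w_{12},w_{21})$ converge to measures $\nu_0,\nu_H,\nu_{23}$. These are log-concave by (A1), and they inherit the stated means and symmetry.

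Fix $k$. Along the subsequence, the matrix $M'$ of (\ref{entry}) converges in distribution to the $k\times k$ corner of the additive model defined by these measures. By (\ref{entry}) it also converges to the $k\times k$ corner of $M$. So the two distributions agree for every $k$.

Conversely, each corner of an additive model is invariant, and it is log-concave because it is a linear image of a product of log-concave measures. In such a model, the law of large numbers recovers $z_1$ and $z_2$ as averages of entries, and $z_1+a_i$ and $z_1+b_j$ as row and column averages. All the blocks are thus functions of $M$, which proves uniqueness. \qed

\section{Graph basis invariants in terms of the three distributions}\label{sec:graphs}

Let $G$ be a directed graph with edges $(i_1,j_1),\dots,(i_r,j_r)$ and no isolated nodes. Loops and multiple edges are allowed. Label its nodes by distinct indices, and define the connected correlator, or joint cumulant,
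\begin{equation}
\kappa(G)=\langle M_{i_1j_1}\cdots M_{i_rj_r}\rangle_\con .
\end{equation}
It does not depend on the labels. These numbers determine the expectation values of all graph basis invariants of \cite{LMT,PIGMM}. One splits each index sum according to which indices coincide, and expands moments in cumulants.

For the matrix $M'$ in (\ref{entry}), independence makes each cumulant a sum over blocks. A block contributes only if it occurs in every factor. We take $r\ge2$ and list the contributions. Inside a cumulant, a power denotes a repeated argument.

\subsection{Contributions from the separate channels}

The block $z$ occurs in every entry. If $G$ has $l$ loops, the $V_0$ channel contributes
\begin{equation}
\kappa_0(G)=\langle z_1^{\,r-l}z_2^{\,l}\rangle_\con .
\end{equation}

The block $v_x$ occurs in every factor only if the node $x$ lies on every edge. Call such a node central. Let $o_x$ and $n_x$ count its outgoing and incoming edges, excluding loops. The $V_H$ channel contributes
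\begin{equation}
\kappa_H(G)=\sum_{x\ \mathrm{central}}\langle a_1^{\,o_x}\,b_1^{\,n_x}\,c_1^{\,l}\rangle_\con .
\end{equation}

A block of $w$ occurs in every factor only if $G$ has two nodes and no loops. If $s$ of the edges point one way, the $V_2$ and $V_3$ channels contribute
\begin{equation}
\kappa_{23}(G)=\langle w_{12}^{\,s}\,w_{21}^{\,r-s}\rangle_\con .
\end{equation}
For all other graphs we put $\kappa_{23}(G)=0$.

\subsection{The sum over channels}

\begin{theorem}\label{thm:wick}
In every convex model with $D\ge2r$, and for every graph $G$ with $r\ge2$ edges,
\begin{equation}\label{wick}
\big|\kappa(G)-\kappa_0(G)-\kappa_H(G)-\kappa_{23}(G)\big|\le C_r\,\frac{\log^{3/2}D}{\sqrt D}\,\prod_{s=1}^r(\Var M_{i_sj_s})^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Use (\ref{entry}) with $k=2r$. The three contributions add up to the cumulant of the entries of $M'$. The variables $M_{ij}$ and $M'_{ij}$ are log-concave, have the same mean, and have variance at most $C\Var M_{ij}$. By (A1), their centred $L^q$ norms are at most $C_q(\Var M_{ij})^{1/2}$. A cumulant is a fixed linear combination of products of centred moments, in which each argument occurs once. Replace the entries of $M$ by those of $M'$ one at a time, and apply H\"older's inequality and (\ref{entry}).
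\end{proof}

\subsection{Cubic and quartic correlators}

At order $r$, the three contributions involve $r+1$, $\binom{r+2}2$ and $\lfloor r/2\rfloor+1$ cumulants. With the graph counts of \cite{LMT} we find
\begin{center}
\begin{tabular}{c|c|ccc|c}
order & graphs & $V_0$ & $V_H$ & $V_2,V_3$ & total\\ \hline
2 & 11 & 3 & 6 & 2 & 11\\
3 & 52 & 4 & 10 & 2 & 16\\
4 & 296 & 5 & 15 & 3 & 23
\end{tabular}
\end{center}
The first row recovers the quadratic parameters of \cite{PIGMM}. The other two give $39$ numbers. These can be read off successively from graphs with disjoint edges, from stars, and from two-node graphs. At $D=\infty$ they can be varied independently near zero, since a small smooth compactly supported perturbation of a Gaussian density is log-concave. So there are exactly $348-39=309$ independent linear relations common to all convex models in the limit. Two examples, valid up to the error in (\ref{wick}), are
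\begin{align}
\langle M_{12}M_{23}M_{31}\rangle_\con&\simeq\langle M_{12}M_{34}M_{56}\rangle_\con ,\nonumber\\
\langle M_{11}M_{12}M_{12}\rangle_\con&\simeq\langle M_{11}M_{12}M_{13}\rangle_\con .
\end{align}

If no node of $G$ lies on more than two edges, then $\kappa_H$ and $\kappa_{23}$ vanish on all its subgraphs with three or more edges. For the moments labelled by such graphs, the only corrections to the Gaussian Wick formula that survive at large $D$ come from the two linear invariants $z_1,z_2$.

Convexity cannot be omitted. The convergent quartic action
\begin{equation}
\cS=\frac12\sum_iM_{ii}^2+\frac12\sum_{i\ne j}(M_{ij}-M_{ii}M_{jj})^2
\end{equation}
has $\langle M_{11}M_{22}M_{12}\rangle_\con=1$ for all $D$. For this graph $\kappa_H=\kappa_{23}=0$, while $\kappa_0\to0$.

\section{The eigenvalue distribution of the symmetric part}\label{sec:spectrum}

Theorem \ref{thm:main}(a) also gives information about the full matrix. Put $W=\frac12(w+w^T)$, with zero diagonal, and $d_i=c_i-a_i-b_i$. From (\ref{additive}),
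\begin{equation}\label{Hdec}
H:=\tfrac12(M+M^T)-(z_2-z_1)\mathbf 1=W+\diag(d)+(\text{a matrix of rank at most }2),
\end{equation}
where $\mathbf 1$ is the identity matrix. Independent permutation invariant matrices are in general asymptotically free only over the diagonal \cite{ACDGM}. In a convex model the two main terms of (\ref{Hdec}) combine by ordinary free convolution $\boxplus$, although they are dependent.

\begin{theorem}\label{thm:free}
Consider convex models with $D\to\infty$, scaled so that $D\Var W_{12}$ and $\Var d_1$ are bounded. Suppose that the mean eigenvalue distribution of $W$ converges weakly to $\rho_2$, and that the distribution of $d_1$ converges weakly to $\rho_H$. Then the empirical eigenvalue distribution of $H$ converges weakly in probability to $\rho_2\boxplus\rho_H$.
\end{theorem}

The convergence hypotheses always hold along a subsequence. When $\rho_2$ is a semicircle and $\rho_H$ is Gaussian, the limit is of the type found for Markov matrices in \cite{BDJ}. The last step of the proof is a standard argument for freeness from small matrix entries, as in \cite{AF}.

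\begin{proof}
Constants here may depend on the assumed bounds and on the test functions. A perturbation of rank $r$ changes the eigenvalue distribution function by at most $r/D$, so we drop the last term of (\ref{Hdec}).

As in Section \ref{sec:cov}, the covariances of $W$ and $d$ have norms $O(1/D)$ and $O(1)$. If $g$ is a Lipschitz function, then $A\mapsto g(A)$ is Lipschitz on symmetric matrices in the Hilbert--Schmidt norm. By (A5), $D^{-1}\Tr g(A)$ has variance $O(\log D/D)$ both for $A=W+\diag(d)$ and for $A=\diag(d)$. So it suffices to find the limit of the mean eigenvalue distribution. We also see that the empirical distribution of the $d_i$ tends to $\rho_H$ in probability.

We make three replacements.
\begin{itemize}
\item By Theorem \ref{thm:main}(a) and the Hoffman--Wielandt inequality, we may take $W$ and $d$ independent.
\item Let $\chi(x)=\max(-R,\min(x,R))$. Replacing $W,d$ by $\chi(W),\chi(d)$ is a perturbation of expected rank $O(D/R^2)$. Free convolution is weakly continuous \cite{BV}, so it is enough to treat fixed $R$.
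\item Draw a sample of size $D$ from the image of $\rho_H$ under $\chi$, independently of everything else. Arrange it in the same order as $d$, breaking ties at random. The order of $d$ is uniformly distributed, so the resulting vector $d'$ has independent entries, and it is independent of $W$. The two empirical distributions have the same limit, so $D^{-1}\langle|\chi(d)-d'|^2\rangle\to0$. We replace $\chi(d)$ by $d'$.
\end{itemize}

It remains to show that $\chi(W)$ and $\diag(d')$ are asymptotically free for the state $\langle D^{-1}\Tr\,\cdot\,\rangle$. Let $A_1,\dots,A_r$ be polynomials in $\chi(W)$ and $B_1,\dots,B_r$ polynomials in $\diag(d')$, all centred for this state. By invariance, the diagonal entries of $\langle A_s\rangle$ vanish and its off-diagonal entries are equal. The latter are $O(1/D)$ because $A_s$ has bounded norm. By (A5), every entry of $A_s$ then has $L^r$ norm $O(\sqrt{\log D/D})$.

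Expand $\langle D^{-1}\Tr A_1B_1\cdots A_rB_r\rangle$ as a sum over the $r$ indices of the diagonal factors. A term vanishes unless each index value occurs at least twice, which leaves $O(D^{r/2})$ terms. By H\"older's inequality the total is $O(D^{-1}\log^{r/2}D)$. Since the state is tracial, this proves asymptotic freeness.
\end{proof}

\section{Convex permutation invariant tensor models}\label{sec:tensors}

Let $T$ be a tensor with $p$ indices in $\{1,\dots,D\}$, where $D\ge\max(4,2p)$. Each pattern $\pi$ of coincidences among the indices, with $q$ distinct values, defines a function $T^\pi$ on $q$-tuples of distinct indices.

Let $\cH_q$ be the space of functions on such tuples whose sum over any one argument vanishes, with $\cH_0=\mR$. Its orthogonal complement is spanned by the functions which do not depend on one of the arguments. By induction on $q$ we can write
\begin{equation}\label{tensordec}
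T^\pi(i_1,\dots,i_q)=\sum_{J\subset\{1,\dots,q\}}T^{\pi,J}\big((i_s)_{s\in J}\big),\qquad T^{\pi,J}\in\cH_{|J|}.
\end{equation}
By complete reducibility we can choose the $T^{\pi,J}$ to be linear and equivariant in $T$, and we fix such a choice. The \emph{block} of a set $A$ with $|A|\le p$ consists of all $T^{\pi,J}(\bi)$ with $|J|=|A|$ and $\bi$ an ordering of $A$.

\begin{theorem}\label{thm:tensor}
Suppose that $T$ has a permutation invariant log-concave distribution, and let $1\le k\le D$. Then the blocks of the sets $A\subset\{1,\dots,k\}$ have mutually independent $\delta$-copies with $\delta=C_p\,k\log^3D/D$.

An infinite tensor of rank $p$ whose finite corners are permutation invariant and log-concave is distributed as a sum of the form (\ref{tensordec}), with independent log-concave blocks in place of the constraints $T^{\pi,J}\in\cH_{|J|}$.
\end{theorem}

\begin{proof}
We first show that for $1\le q\le p$ every irreducible constituent of $\cH_q$ has dimension at least $c_pD^q$. Let $f\in\cH_q$ be invariant under the permutations which fix a set $R$ of $q-1$ indices pointwise. A tuple $\bi$ has some number $s\ge1$ of entries outside $R$. Sum $f$ over one of these entries. The result is a positive multiple of $f(\bi)$ plus values of $f$ on tuples with $s-1$ entries outside $R$. There are no such tuples when $s=1$. By induction on $s$, we get $f=0$.

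Thus $\cH_q$ has no non-zero vector fixed by $S_{D-q+1}$. It lies in the representation induced from the trivial representation of $S_{D-q}$. By the branching rule, each constituent has a Young diagram whose first row has length exactly $D-q$. Such a diagram has at least $\binom{D-q}q\ge c_pD^q$ standard tableaux: put $1,\dots,q$ in the first row and any $q$ of the remaining numbers in the lower rows.

For a tuple $\bi$ of length $q$, form the vector of all $T^{\pi,J}$ with $|J|=q$, evaluated on all reorderings of $\bi$. Let $X_\bi$ be its standardised version. For $q\ge1$ each component of $X_\bi$, as a function of $\bi$, is a random element of $\cH_q$. Its covariance is invariant and has trace at most $D^q$, so it has norm at most $1/c_p$. The number of components depends only on $p$. Proposition \ref{prop:array} therefore applies with $K=C_p$ and gives the first statement.

For the second, decompose the corner of size $D$. The terms on the right of (\ref{tensordec}) belong to different blocks. Let $\sigma^2$ be the sum of their variances. By the first statement with $k=p$, the left side is within $L^2$ distance $o(1)\,\sigma$ of a variable with variance $\sigma^2$. Hence $\sigma$ stays bounded as $D\to\infty$. The terms with $J\ne\emptyset$ have mean zero, so the means are bounded too. We can now pass to a subsequence as in Section \ref{sec:infinite}.
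\end{proof}

\section{Summary and Outlook}

For convex permutation invariant actions, the variables attached to different sets of indices become independent at large $D$. For matrices the rate is optimal up to a factor $\log^3D$. The limiting models are classified by three log-concave distributions, and their correlators obey an extension of Wick's theorem with one term for the whole graph, one for each central node and one for a pair of nodes.

We have not computed the three distributions from the couplings of a given action. The relations of Section \ref{sec:graphs} do not require this. They can be compared directly with the measured correlators of \cite{GTMDS,BRS}, and a violation which persists at large $D$ would exclude every convex action.

Two questions about the estimates remain. We do not know whether the logarithms in Theorem \ref{thm:main} are needed. We also do not know whether corners with $k$ almost as large as $D^{1/3}$ are close to the additive model in total variation when no observation noise is added.

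\appendix

\section{Log-concave measures and stochastic localisation}\label{app}

We use the following known results.

\begin{itemize}
\item[(A1)] Log-concavity is preserved by affine maps, products and weak limits. A real log-concave variable $Y$ with mean zero satisfies $\langle|Y|^q\rangle^{1/q}\le C_q\langle|Y|\rangle$ for $q\ge1$ \cite{Borell}. If $X$ has a log-concave probability density $e^{-S}$ on $\mR^n$, then $\langle S(X)\rangle\le\inf S+n$ \cite{BM}.

\item[(A2)] Let $\mu$ be a probability measure with mean $m$, whose density is $e^{-t|x|^2/2}$ times a log-concave function, with $t>0$. Then for all probability measures $\nu$ and vectors $\theta$ \cite{OV,BL},
\[
W_2^2(\nu,\mu)\le\frac2t\KL(\nu\|\mu),\qquad\int e^{\theta\cdot(x-m)}d\mu\le e^{|\theta|^2/2t}.
\]

\item[(A3)] Let $X$ be isotropic with log-concave density $f$ on $\mR^n$, $n\ge2$. Let $B_t$ be an independent standard Brownian motion, and let $\cF_t$ be the filtration of $Y_t=tX+B_t$. Given $\cF_t$, the density of $X$ is proportional to $e^{Y_t\cdot x-t|x|^2/2}f(x)$. Its mean $m_t$ and covariance $\Gamma_t$ satisfy $dm_t=\Gamma_t\,d\widetilde B_t$, where $\widetilde B$ is an $\cF_t$-Brownian motion. There is a universal constant $C_0$ such that \cite{KL}
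\[
\mP\big(\|\Gamma_s\|\ge2\text{ for some }s\le t\big)\le\exp\Big(-\frac1{C_0t}\Big)\qquad\text{for }0<t\le\frac1{C_0\log^2n}.
\]

\item[(A4)] For any $X$ with finite variance, and $\cF_t$ defined as above \cite{Duncan},
\[
\cI(X;\cF_t)=\frac12\int_0^t\big\langle|X-\mE[X\mid\cF_s]|^2\big\rangle\,ds .
\]

\item[(A5)] A log-concave vector $X$ in $\mR^n$, $n\ge2$, whose covariance has norm at most $K$ has Poincar\'e constant at most $CK\log n$ \cite{Klartag}. In particular, if $g$ is $1$-Lipschitz, then $g(X)-\langle g(X)\rangle$ has $L^q$ norm at most $C_q\sqrt{K\log n}$. This is used only in Section \ref{sec:spectrum}.
\end{itemize}

\end{document}
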